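# Local and global relative monotonicity for generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f,g:\mathbb R^n\to\mathbb R^n$ be continuous, let $U,V$ be nonempty open convex sets, and let $C$ be a connected component of $\{x: g(x)\in U,\ f(x)\in V\}$. Suppose that on $C$ the pair $(f,g)$ is norm-coercive, locally one-to-one and locally relatively monotone. We show that every such pair is relatively monotone on all of $C$ if and only if $n\le2$ or the recession cone of $V$ contains the dual of the recession cone of $U$. This covers the components, generally nonconvex, of the strictly feasible set of a generalized complementarity problem. For $C^1$ problems over the orthant, we also obtain Jacobian criteria on these components, with no loss in the constants, for relative strong monotonicity, the relative uniform $P$-property and, under coercivity and a rank condition, the relative $P_*(\kappa)$-property. An application to a feasible descent algorithm is given.

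## 1 Introduction

Given continuous maps $f,g:\mathbb R^n\to\mathbb R^n$, the generalized complementarity problem GCP$(f,g)$ asks for a point $x$ with

$$f(x)\ge0,\qquad g(x)\ge0,\qquad \langle f(x),g(x)\rangle=0. \tag{1.1}$$

The choice $g(x)=x$ gives the nonlinear complementarity problem (NCP); see Facchinei and Pang (2003) for theory and applications. We denote the strictly feasible set by $\mathcal F:=\{x: f(x)>0,\ g(x)>0\}$.

Following Tawhid (2008), we call $f$ and $g$ *relatively monotone* on a set if

$$\langle f(x)-f(y),\,g(x)-g(y)\rangle\ge0 \tag{1.2}$$

for all $x,y$ in that set. For $C^1$ maps on an open set, with Jacobians $f'$ and $g'$, this implies

$$\langle f'(x)v,\,g'(x)v\rangle\ge0\quad\text{for all } v\in\mathbb R^n. \tag{1.3}$$

If $g'(x)$ is nonsingular, (1.3) says that $f'(x)g'(x)^{-1}$ is positive semidefinite. Tawhid et al. (2018) prove global convergence of a descent algorithm for (1.1) under either (1.2) or (1.3). They impose these conditions on all of $\mathbb R^n$, together with nonsingularity of $g'$ and bounded level sets of the merit function.

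### 1.1 Example problems

Condition (1.3) may hold at every strictly feasible point and fail elsewhere. In both examples $g(x)=x$.

**Example 1** Let $n\ge2$ and $f(x)=(\|x\|^2-1)x$. Then $\mathcal F=\{x>0:\|x\|>1\}$, and (1.3) holds exactly when $\|x\|\ge1$. A segment joining two points of $\mathcal F$ can cross the ball where (1.3) fails.

**Example 2** Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$f(x)=\omega(x_2-x_1)\,(x_2-1,\,2-x_1)+\omega(x_1-x_2)\,(2-x_2,\,x_1-1)-(1,1).$$

Then $\mathcal F$ consists of $(0,1)\times(2,\infty)$, where $f(x)=(x_2-2,1-x_1)$, and its mirror image. So (1.3) holds on $\mathcal F$. The problem has exactly two solutions, $(1,2)$ and $(2,1)$, and (1.2) fails for the strictly feasible points $(\tfrac12,3)$ and $(3,\tfrac12)$.

### 1.2 Motivation and outline

For an NCP, one passes from (1.3) to (1.2) by integrating along a segment, so (1.3) is assumed on a convex set. In a GCP, segments have no special role, because substituting a diffeomorphism for $x$ preserves (1.1)–(1.3). The natural sets are those defined through the values of $f$ and $g$. This suggests the following question.

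*Does (1.3), assumed only on a connected component of $\mathcal F$, imply (1.2) there? More generally, which convex restrictions on the values of $f$ and $g$ have this property?*

The closest work we know is that of Khanh et al. (2024), who point to the theorem of Tietze (1928) and Nakajima (1928) on locally convex sets as a precedent. They prove that local monotonicity is global for continuous maps on convex domains, and for operators on $\mathbb R$ with path-connected graph. They give a counterexample on $\mathbb R^2$. They also show that local maximal monotonicity is global for globally hypomonotone operators with closed graph.

When the values of $f$ and $g$ are unrestricted, the answer follows from a familiar covering argument, which shows that closed spacelike submanifolds of maximal dimension in pseudo-Euclidean space are entire graphs; compare Cheng and Yau (1976) and Jost and Xin (2001). The Jacobian criterion for $P$-functions concerns rectangles (Gale and Nikaido 1965; Moré and Rheinboldt 1973). Interior-point theory derives the global structure of the feasible set from two-point hypotheses such as (1.2) (Kojima et al. 1989; Monteiro and Pang 1996). Here (1.2) is the conclusion, and the domain is neither convex nor the whole space. We have not found this question in the literature.

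Section 2 collects tools and Sect. 3 proves the main theorem. Section 4 treats other relative properties, and Sect. 5 gives the algorithm.

### 1.3 The main theorem

Let $U,V\subseteq\mathbb R^n$ be nonempty open convex sets and put

$$\Omega:=\{x: g(x)\in U,\ f(x)\in V\}.$$

For a connected component $C$ of $\Omega$, consider the following assumptions.

- **(A1)** $\|f(x)\|+\|g(x)\|\to\infty$ whenever $x\in C$ and $\|x\|\to\infty$.
- **(A2)** Each point of $C$ has a neighborhood on which the pair $(f,g)$ is one-to-one and relatively monotone.

For an NCP, (A1) and the injectivity in (A2) are automatic. Write $U^\infty:=\{r:U+r\subseteq U\}$ for the recession cone and $S^*:=\{r:\langle r,s\rangle\ge0\ \forall s\in S\}$ for the dual cone. The decisive condition is

$$(U^\infty)^*\subseteq V^\infty. \tag{1.4}$$

**Theorem 1.1** *The following are equivalent.*

(i) *For all continuous $f,g$ and every component $C$ of $\Omega$ satisfying* (A1) *and* (A2)*, the maps $f$ and $g$ are relatively monotone on $C$.*

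(ii) *Either $n\le2$ or* (1.4) *holds.*

*If* (ii) *fails, there is a counterexample to* (i) *with $g(x)=x$, $f$ smooth, and $f'$ positive definite on $\Omega$.*

**Example 3** If $U=V=\mathbb R^n_{++}$, then $\Omega=\mathcal F$ and (1.4) holds. Thus a $C^1$ map $f$ whose Jacobian is positive semidefinite on a component of $\{x>0: f(x)>0\}$ is monotone on that component. For $n\ge3$ this becomes false if we add the single constraint $x_1<1$.

**Example 4** Let $U$ and $V$ be the nonempty interiors of closed convex cones $K$ and $L$. Then (1.4) reads $K^*\subseteq L$. The case $L=K^*$ is the strictly feasible set of a conic complementarity problem, such as a second-order cone or semidefinite problem. For $n\ge3$, no smaller cone $L$ has property (i).

## 2 Preliminaries

The Euclidean norm is $\|\cdot\|$, $e$ is the vector of ones, and $t_\pm:=\max(\pm t,0)$ is applied componentwise. Positive definite matrices need not be symmetric. When two points are under discussion, $\Delta$ denotes the difference of values at them. Put

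$$Q_i(x,y):=[f(x)-f(y)]_i\,[g(x)-g(y)]_i,\qquad q_i(x,v):=[f'(x)v]_i\,[g'(x)v]_i .$$

**Definition 2.1** On a set $S$, the maps $f$ and $g$ are

(a) *relatively strongly monotone* with modulus $\mu>0$ if $\sum_iQ_i(x,y)\ge\mu\|x-y\|^2$;

(b) *relatively uniform $P$-functions* with modulus $\eta>0$ if $\max_iQ_i(x,y)\ge\eta\|x-y\|^2$;

(c) *relatively $P_*(\kappa)$-functions*, $\kappa\ge0$, if $\|Q(x,y)_-\|_1\le(1+4\kappa)\|Q(x,y)_+\|_1$;

in each case for all $x,y\in S$.

Parts (a) and (b) are from Tawhid (2008). Part (c) is the relative form of the class studied by Kojima et al. (1991) and Peng et al. (2001).

A component $C$ is open, and it is closed in $\Omega$. Hence (A1) implies that

$$\{x\in C:(g(x),f(x))\in E\}\ \text{ is compact for every compact } E\subseteq U\times V. \tag{2.1}$$

By invariance of domain, a continuous, locally one-to-one map $P$ from a Hausdorff topological $n$-manifold $X$ to $\mathbb R^n$ is a local homeomorphism. A *lift* of a subset of $\mathbb R^n$ is a continuous right inverse of $P$ on that subset. The following continuation facts are standard; see Rheinboldt (1969) and Plastock (1974).

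**Lemma 2.1** *Let $P:X\to\mathbb R^n$ be such a local homeomorphism.*

(a) *Two lifts of a connected set that agree at one point coincide. A lift of a half-open segment $[v^0,v)$ with values in a compact set extends to $[v^0,v]$.*

(b) *For $\xi\in X$, the set of all $v$ such that $[P(\xi),v]$ has a lift starting at $\xi$ is open. The end point of the lift depends continuously on $v$.*

(c) *If $X$ is connected and every lift of a half-open segment takes values in a compact set, then $P$ is a homeomorphism onto $\mathbb R^n$.*

**Lemma 2.2** *Let $f,g$ be $C^1$ and satisfy* (1.3) *on $C$. Suppose that*

$$f'(x)v=g'(x)v=0\ \Rightarrow\ v=0\qquad(x\in C), \tag{2.2}$$

*as is the case when $g'$ is nonsingular. Then* (A2) *holds.*

*Proof* By (1.3), $\|(f'+g')v\|^2\ge\|f'v\|^2+\|g'v\|^2\ge\|(f'-g')v\|^2$. So $f+g$ maps a neighborhood of each point diffeomorphically onto a ball, and $(f-g)\circ(f+g)^{-1}$ is nonexpansive on that ball. The inequality $\|\Delta(f-g)\|\le\|\Delta(f+g)\|$ is (1.2). □

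The next function is essentially the exponential of the universal barrier of Nesterov and Nemirovskii (1994).

**Lemma 2.3** *On every nonempty open convex set $U$ there is a smooth convex function $b_U>0$ such that*

(a) $-\nabla b_U(u)\in(U^\infty)^*$ *for all $u\in U$;*

(b) $b_U(u)\to\infty$ *as $u$ tends to a boundary point of $U$;*

(c) $\langle\nabla b_U(u),v\rangle^2\le b_U(u)\,\langle\nabla^2b_U(u)v,v\rangle$ *for all $u\in U$ and $v\in\mathbb R^n$.*

*Proof* If $U=\mathbb R^n$, take $b_U=1$. Otherwise translate so that $0\in U$. The polar $U^\circ=\{s:\langle s,u\rangle\le1\ \forall u\in U\}$ is compact and convex, of dimension $k\in\{1,\dots,n\}$. Using Lebesgue measure on its span, put

$$b_U(u):=\int_{U^\circ}(1-\langle s,u\rangle)^{-n-1}\,ds .$$

This function is smooth and convex on $U$. Part (a) holds because $\langle s,r\rangle\le0$ for $s\in U^\circ$ and $r\in U^\infty$. Part (c) follows by differentiating under the integral and applying the Cauchy–Schwarz inequality.

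For $\bar u\in\partial U$, choose $\bar s\in U^\circ$ with $\langle\bar s,\bar u\rangle=1$. For $0<\tau<1$, the subset $\bar s+\tau(U^\circ-\bar s)$ of $U^\circ$ has measure proportional to $\tau^k$. On it, the integrand at $\bar u$ is at least a constant times $\tau^{-n-1}$. So the integral at $\bar u$ is infinite, and (b) follows from Fatou's lemma. □

## 3 From local to global relative monotonicity

Theorem 1.1 follows from Theorems 3.1–3.3. The proofs of the first two use only that $C$ is a connected topological $n$-manifold and that $(g,f):C\to U\times V$ is continuous and satisfies (A2) and (2.1).

### 3.1 Dual recession cones

We perturb the pair by two barrier gradients, which send the boundary of $C$ to infinity. We then use the sum of the two maps as a coordinate, as in Minty (1962).

**Theorem 3.1** *Assume* (1.4)*,* (A1) *and* (A2)*. Then:*

(a) *the pair $(f,g)$ is one-to-one and relatively monotone on $C$;*

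(b) *if $(u,v)\in U\times V$ and $\langle v-f(x),u-g(x)\rangle\ge0$ for all $x\in C$, then $(u,v)=(g(x),f(x))$ for some $x\in C$.*

*Proof* Join two given points of $C$ by a path $\Gamma\subseteq C$. For $\varepsilon>0$ define

$$H:=f+\varepsilon\nabla b_U(g),\qquad G:=g+\varepsilon\nabla b_V(H), \tag{3.1}$$

where $G$ is defined on the open set $\{x\in C:H(x)\in V\}$. For small $\varepsilon$ this set contains $\Gamma$. Let $C_\varepsilon$ be its component containing $\Gamma$, and put $P:=G+H$.

The pair $(G,H)$ determines first $g$ and then $f$. For any two points of $C_\varepsilon$,

$$\langle\Delta G,\Delta H\rangle=\langle\Delta g,\Delta f\rangle+\varepsilon\langle\Delta g,\Delta\nabla b_U(g)\rangle+\varepsilon\langle\Delta H,\Delta\nabla b_V(H)\rangle, \tag{3.2}$$

$$\|\Delta P\|^2=\|\Delta G\|^2+\|\Delta H\|^2+2\langle\Delta G,\Delta H\rangle. \tag{3.3}$$

In a neighborhood given by (A2), all three terms on the right of (3.2) are nonnegative. So $P$ is locally one-to-one, and hence a local homeomorphism.

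Let $\gamma:[0,T)\to C_\varepsilon$, $T<\infty$, be a lift of a segment traversed at unit speed. By (3.3), $G$ and $H$ are $1$-Lipschitz along $\gamma$, hence bounded. By (3.1), $g$ is locally Lipschitz along $\gamma$. Divide (3.2) and (3.3) by the squared time increment and pass to the limit. For almost every time this gives

$$2\varepsilon\langle\nabla^2b_U(g)\dot g,\dot g\rangle+2\varepsilon\langle\nabla^2b_V(H)\dot H,\dot H\rangle\le1 .$$

By Lemma 2.3(c), the locally Lipschitz functions $\sqrt{b_U(g)}$ and $\sqrt{b_V(H)}$ have bounded derivatives along $\gamma$, so they are bounded. By Lemma 2.3(b), $H$ stays in a compact set $E_V\subseteq V$. Then $g=G-\varepsilon\nabla b_V(H)$ is bounded, and so it stays in a compact set $E_U\subseteq U$.

If $g(x)\in E_U$ and $H(x)\in E_V$, then $f(x)$ lies in the compact set

$$E_V-\varepsilon\nabla b_U(E_U)\subseteq V+(U^\infty)^*\subseteq V .$$

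This is the only use of (1.4). By (2.1), the set $\{x\in C: g(x)\in E_U,\ H(x)\in E_V\}$ is compact. So is its intersection with the component $C_\varepsilon$, and this intersection contains $\gamma$. Lemma 2.1(c) now shows that $P:C_\varepsilon\to\mathbb R^n$ is a homeomorphism.

(a) The map $(G-H)\circ P^{-1}$ is locally nonexpansive on $\mathbb R^n$, hence nonexpansive. Thus $\langle\Delta G,\Delta H\rangle\ge0$ for the end points of $\Gamma$. Letting $\varepsilon\to0$ gives (1.2). If $(f,g)$ takes the same value at both end points, then so does $P$, and the points coincide.

(b) For small $\varepsilon$, formula (3.1) with $(u,v)$ in place of $(g,f)$ defines a pair $(\hat u,\hat v)$. Choose $x\in C_\varepsilon$ with $P(x)=\hat u+\hat v$. The identities (3.2) and (3.3) also hold for the pairs $(u,v)$ and $(g(x),f(x))$, and all their terms are nonnegative. Hence $(\hat u,\hat v)=(G(x),H(x))$, and so $(u,v)=(g(x),f(x))$. □

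Thus $(g,f)(C)$ is exactly the part of a maximal monotone graph that lies in $U\times V$. We obtain two analogues of the Tietze–Nakajima theorem.

**Corollary 3.1** *Assume* (1.4)*. Let $(f,g)$ be one-to-one on $\Omega\ne\emptyset$, and let* (A1) *hold on each component. Then $f$ and $g$ are relatively monotone on $\Omega$ if and only if they are so locally and $\Omega$ is connected.*

*Proof* Sufficiency is Theorem 3.1(a). For necessity, fix a component $C$ and let $y\in\Omega$. By Theorem 3.1(b), $(g(y),f(y))$ is attained on $C$. Injectivity gives $y\in C$. □

**Corollary 3.2** *Assume* (1.4)*. Let $M$ be a nonempty, connected, relatively closed subset of $U\times V$ that agrees near each of its points with the graph of a maximal monotone operator. Then $M$ is monotone, and it is maximal among the monotone subsets of $U\times V$.*

*Proof* Maximal monotone graphs are homeomorphic to $\mathbb R^n$ (Minty 1962), so $M$ is a topological $n$-manifold. The two coordinate projections on $C=M$ satisfy (A2) and (2.1), so the proof of Theorem 3.1 applies. □

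### 3.2 Dimensions one and two

Without (1.4), a lift can leave every compact set as $f$ approaches $\partial V$. We therefore attach normal rays to the graph and fill in triangles, as in proofs of the Tietze–Nakajima theorem. The dimension enters through one fact: a line in the plane that meets a triangle meets the union of any two of its sides.

**Theorem 3.2** *Let $n\le2$, and assume* (A1) *and* (A2)*. Then $f$ and $g$ are relatively monotone on $C$.*

*Proof* Join $x^0,x^1\in C$ by a path $\Gamma\subseteq C$. Choose compact convex sets $A\subseteq U$ and $B\subseteq V$ whose interiors contain $g(\Gamma)$ and $f(\Gamma)$, respectively.

*Step 1: Reduction.* It suffices to prove (1.2) at $x^0,x^1$ for the pair $(f+\nu g,\,g+\nu f)$ and all small $\nu>0$. Rename this pair $(f,g)$. For small $\nu$ it has the following properties:

- $g(\Gamma)\subseteq A$ and $f(\Gamma)\subseteq\operatorname{int}B$;
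- the set $\{x\in C: g(x)\in A,\ f(x)\in B\}$ is compact;
- locally, $\langle\Delta f,\Delta g\rangle>0$ at distinct points.

The second follows from (2.1), because the inverse substitution maps $A\times B$ into $U\times V$. The third follows from (A2), because the new product equals $(1+\nu^2)\langle\Delta f,\Delta g\rangle+\nu\|\Delta f\|^2+\nu\|\Delta g\|^2$ in terms of the old pair. In particular, $g$ is now a local homeomorphism.

*Step 2: Attaching normal rays.* Let $\Pi$ be the projection onto $A$. Put

$$X:=\{(x,w)\in C\times\mathbb R^n: g(x)=\Pi(w),\ f(x)\in\operatorname{int}B\},\qquad P(x,w):=f(x)+w-g(x).$$

Locally $X$ is the graph of $w\mapsto g^{-1}(\Pi(w))$ over an open set, so $X$ is an $n$-manifold. Projections satisfy $\langle\Delta w-\Delta\Pi(w),\Delta\Pi(w)\rangle\ge0$. Therefore

$$\langle\Delta P,\Delta g\rangle\ge\langle\Delta f,\Delta g\rangle. \tag{3.4}$$

Locally, $\Delta P=0$ forces the two values of $x$, and then those of $w$, to agree. So $P$ is a local homeomorphism. If $(x,w)\in X$ and $v=P(x,w)\ne f(x)$, then

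$$\tau\mapsto\big(x,\ g(x)+\tau(w-g(x))\big),\qquad\tau\ge0, \tag{3.5}$$

lifts the ray from $f(x)$ through $v$. The first entry is constant along this lift.

*Step 3: Filling triangles.* Call $\xi,\xi'\in P^{-1}(\operatorname{int}B)$ *linked* if a lift of $[P(\xi),P(\xi')]$ joins them. We show that this relation is transitive.

Let $\xi^0$ be linked to $\xi^1$ and $\xi^2$. Put $v^j=P(\xi^j)$, $L=[v^0,v^1]\cup[v^0,v^2]$ and $T=\operatorname{conv}L$. Let $S$ be the open set given by Lemma 2.1(b) for $\xi^0$, and let $s:S\to X$ be the resulting lift. Then $L\subseteq S$ and $s(v^j)=\xi^j$. It suffices to prove $T\subseteq S$. If the $v^j$ are collinear, then $T=L$. So let $n=2$ and let $T$ be a nondegenerate triangle.

The set $E:=T\cup\{f(x):(x,w)\in s(L)\}$ is a compact subset of $\operatorname{int}B$. By Step 1,

$$Z:=\{(x,w)\in X: f(x)\in E,\ P(x,w)\in T\}$$

is compact. Put $T_t:=v^0+t(T-v^0)$ for $0<t\le1$. We claim that $T_t\subseteq S$ implies $s(T_t)\subseteq Z$.

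Let $v\in T_t$ and $s(v)=(x,w)$. If $f(x)\in T$, there is nothing to prove. Otherwise, the line through $f(x)$ and $v$ meets $T_t$ in a segment $J$, possibly a point, which lies in the ray from $f(x)$ through $v$. The line meets the connected set $L\cap T_t$, for otherwise all three vertices of $T_t$ would lie strictly on one side of it. By Lemma 2.1(a), $s$ agrees with the lift (3.5) on $J$. So $x$ is the first entry of a point of $s(L)$, and $f(x)\in E$. This proves the claim.

Let $t^*:=\sup\{t\le1:T_t\subseteq S\}$, which is positive. For $v\in T_{t^*}$, the lift of $[v^0,v)$ lies in $Z$, so it extends to $v$. Thus $T_{t^*}\subseteq S$. Since $S$ is open, $t^*=1$.

*Step 4: Conclusion.* Being linked is an equivalence relation, and its classes are open. The set $\{(x,g(x)):x\in\Gamma\}$ is connected, so it lies in one class. Hence there is a path $(x(t),w(t))$, $0\le t\le1$, with $x(0)=x^0$ and $x(1)=x^1$, along which $P=f(x^0)+t(f(x^1)-f(x^0))$. By (3.4), the function

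$$t\mapsto\langle f(x^1)-f(x^0),\,g(x(t))\rangle$$

is locally nondecreasing, hence nondecreasing. Comparing $t=0$ with $t=1$ gives (1.2). □

### 3.3 The remaining cases

We use the classical fact that a holomorphic map with $\operatorname{Re}h'>0$ need not be one-to-one on a nonconvex domain (see Herzog and Piranian 1951). The principal branch of $\zeta^{3/2}$ has a positive definite real Jacobian near the arc $\Lambda=\{\exp(i\theta):|\theta|\le5\pi/6\}$. The end points of $\Lambda$ differ by $i$, while their images differ by $-\sqrt2\,i$.

For $n\ge3$, extend this map by the identity in $n-3$ further variables, and cut it off away from $\Lambda$. We obtain a smooth map $h:\mathbb R^{n-1}\to\mathbb R^{n-1}$, an open set $W\supseteq\Lambda$ and a constant $c>0$ such that

$$\langle h'(y)v,v\rangle\ge c\|v\|^2,\qquad\|y\|<2,\qquad\|h(y)\|<2\qquad(y\in W). \tag{3.6}$$

Fix a smooth function $\varphi\ge0$ with compact support in $W$ and $\varphi=2$ on $\Lambda$.

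**Theorem 3.3** *Let $n\ge3$ and $g(x)=x$, and suppose that* (1.4) *fails. Then there is a smooth $f$ such that $f'$ is positive definite on $\Omega$, but $f$ is not monotone on some component of $\Omega$.*

*Proof* Let $N_U$ be the set of inward unit normals at those boundary points where $U$ has a unique supporting hyperplane. Define $N_V$ likewise. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at such points (Rockafellar 1970, Theorem 18.8). Hence $U^\infty=N_U^*$ and $V^\infty=N_V^*$.

If $N_U\subseteq N_V^*$, then $(U^\infty)^*=N_U^{**}\subseteq V^\infty$, contrary to assumption. So there are normals $a\in N_U$ at $u^0$ and $b\in N_V$ at $v^0$ with $\langle a,b\rangle<0$.

Let $R$ be the nonsingular matrix whose rows are $a^T$ and a basis of $b^\perp$. The substitution $(u,v)\mapsto(R(u-u^0),R^{-T}(v-v^0))$ preserves the products $\langle\Delta u,\Delta v\rangle$ and positive definiteness of Jacobians. We may therefore assume that

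$$U\subseteq\{u_1>0\},\qquad V\subseteq\{v_1<0\},$$

and that both sets have a unique supporting hyperplane at the boundary point $0$. Then $\delta^{-1}U$ and $\delta^{-1}V$ increase to these two open half-spaces as $\delta\downarrow0$.

For $(t,y)\in\mathbb R\times\mathbb R^{n-1}$ define

$$\hat f(t,y):=(t-\varphi(y),\ \lambda h(y)),\qquad f(x):=\delta\hat f(x/\delta),$$

where $4\lambda c>\max\|\nabla\varphi\|^2$. By (3.6), $\hat f'$ is positive definite on $\mathbb R\times W$. If $\delta(t,y)\in\Omega$, then $0<t<\varphi(y)$, so $y\in W$. Hence $f'$ is positive definite on $\Omega$.

On the compact arc $\{1\}\times\Lambda$ we have $t=1$ and $\hat f_1=-1$. So $\delta(\{1\}\times\Lambda)\subseteq\Omega$ for small $\delta$. At the end points of this arc, $\langle\Delta f,\Delta x\rangle=-\sqrt2\,\lambda\delta^2<0$. □

**Remark 3.1** Neither local injectivity nor (A1) can be dropped, even for $\Omega=\mathcal F$. For $n=1$, the maps $g(x)=1+x^2$ and $f(x)=g(x)+(x-1)_+^2$ are locally relatively monotone, but (1.2) fails at the points $2$ and $-2.1$. For $n=2$, let $g-2e$ be a diffeomorphism of $\mathbb R^2$ onto a thin neighborhood of $\Lambda$, and let $f=(g-2e)^{3/2}+2e$. Then (A2) holds on $\mathcal F=\mathbb R^2$, but (1.2) fails.

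## 4 Jacobian criteria on the strictly feasible set

In this section $f$ and $g$ are $C^1$, and $C$ is a component of $\mathcal F$. The product structure of the orthant allows us to compare $Q$ with $q$ one coordinate at a time. We use either of the following hypotheses.

- **(B1)** There is $\eta>0$ with $\max_iq_i(x,v)\ge\eta\|v\|^2$ for all $x\in C$ and all $v$.
- **(B2)** (A1) and (2.2) hold, and there is $\kappa\ge0$ with $\|q(x,v)_-\|_1\le(1+4\kappa)\|q(x,v)_+\|_1$ for all $x\in C$ and all $v$.

For $\varepsilon>0$ and $d\in\mathbb R^n_{++}$, put $\ell(t):=t-\varepsilon/t$ and

$$P_i(x):=d_i\,\ell(f_i(x))+d_i^{-1}\ell(g_i(x)).$$

**Lemma 4.1** *Under* (B1) *or* (B2)*, $P$ is a $C^1$-diffeomorphism of $C$ onto $\mathbb R^n$.*

*Proof* Along a $C^1$ path $\gamma$, write $q=q(\gamma,\dot\gamma)$, $X_i=d_i\ell'(f_i)\dot f_i$ and $Y_i=d_i^{-1}\ell'(g_i)\dot g_i$. Since $\ell'\ge1$,

$$X_i+Y_i=\dot P_i,\qquad X_iY_i=\ell'(f_i)\ell'(g_i)\,q_i,\qquad(q_i)_+\le\tfrac14\dot P_i^2. \tag{4.1}$$

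Suppose $\dot P=0$, so that $q\le0$. Under (B1) this gives $\dot\gamma=0$. Under (B2) it gives $q=0$, then $X=Y=0$, and then $\dot\gamma=0$ by (2.2). So $P$ is a local diffeomorphism.

Now let $\gamma$ lift a half-open segment traversed at constant speed. Put $\rho:=1+\sum_i(f_i+g_i)$, and let $c$ denote constants independent of time. From $\varepsilon/g_i=g_i+d_i^2\ell(f_i)-d_iP_i$ and the symmetric identity, we get

$$1/f_i\le c\rho,\qquad1/g_i\le c\rho. \tag{4.2}$$

Under (B1), (4.1) bounds $\dot\gamma$, so $\gamma$ and $\rho$ are bounded.

Under (B2), (4.1) bounds $q_+$ and hence $q$. So $(X_i-Y_i)^2=\dot P_i^2-4X_iY_i\le c\,\ell'(f_i)\ell'(g_i)$, and a bound of the same form holds for $X_i^2$ and $Y_i^2$. By (4.2), $|\dot f_i|\le c\sqrt{\ell'(g_i)}\le c\rho$, and likewise $|\dot g_i|\le c\rho$. Gronwall's inequality bounds $\rho$, and then (A1) bounds $\gamma$.

In both cases, (4.2) keeps $\gamma$ in a compact subset of $C$. Lemma 2.1(c) applies. □

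The following mean value inequality replaces integration along a segment.

**Theorem 4.1** *Assume* (B1) *or* (B2)*. For all $x,y\in C$ and $\delta>0$, there is a $C^1$ path $\gamma:[0,1]\to C$ from $x$ to $y$ such that, for every $i$,*

$$\max_{[0,1]}\,q_i(\gamma,\dot\gamma)_+\le Q_i(x,y)_++\delta,\qquad\int_0^1q_i(\gamma,\dot\gamma)_-\,dt\ge Q_i(x,y)_--\delta .$$

*Proof* Write $Q_i=Q_i(x,y)$. Let $m_0>0$ be the smallest entry of $f(x),f(y),g(x),g(y)$. Put $m:=1+\varepsilon/m_0^2$, so that $1\le\ell'\le m$ on $[m_0,\infty)$. Let

$$r_i:=\ell(f_i(y))-\ell(f_i(x)),\qquad s_i:=\ell(g_i(y))-\ell(g_i(x)).$$

Then $r_is_i=\theta_iQ_i$ for some $\theta_i\in[1,m^2]$. If $Q_i\ne0$, take $d_i=\sqrt{|s_i/r_i|}$. If $Q_i=0$, take $d_i$ with $(d_ir_i+s_i/d_i)^2\le4\varepsilon$. Define

$$\gamma(t):=P^{-1}\big((1-t)P(x)+tP(y)\big).$$

Along this path $\dot P_i=d_ir_i+s_i/d_i$, which vanishes if $Q_i<0$. So (4.1) gives $(q_i)_+\le m^2(Q_i)_++\varepsilon$ for all $i$.

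Suppose $Q_i<0$. Then $P_i$ is constant along $\gamma$, so $Y_i=-X_i$ and $g_i$ is a decreasing function of $f_i$. Choose a time interval $I$ on which $f_i$ passes from $f_i(x)$ to $f_i(y)$ while staying between these values. On $I$ we have $f_i,g_i\ge m_0$, and hence $\sqrt{-q_i}\ge|X_i|/m$. Therefore

$$\int_0^1(q_i)_-\,dt\ge\Big(\int_I\sqrt{-q_i}\,dt\Big)^2\ge\frac{d_i^2r_i^2}{m^2}\ge\frac{|Q_i|}{m^2}.$$

Since $m\to1$ as $\varepsilon\to0$, a sufficiently small $\varepsilon$ gives both inequalities. □

**Theorem 4.2** *Let $f,g$ be $C^1$ and let $C$ be a component of $\mathcal F$. Each inequality below is required for all $x\in C$ and all $v$.*

(a) *$f$ and $g$ are relatively strongly monotone on $C$ with modulus $\mu$ if and only if $\sum_iq_i(x,v)\ge\mu\|v\|^2$.*

(b) *They are relatively uniform $P$-functions on $C$ with modulus $\eta$ if and only if $\max_iq_i(x,v)\ge\eta\|v\|^2$.*

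(c) *Under* (A1) *and* (2.2)*, they are relatively $P_*(\kappa)$-functions on $C$ if and only if $\|q(x,v)_-\|_1\le(1+4\kappa)\|q(x,v)_+\|_1$.*

*Proof* Necessity follows from $t^{-2}Q(x+tv,x)\to q(x,v)$ as $t\to0$. For sufficiency, (B1) holds in cases (a) and (b), and (B2) holds in case (c). The path of Theorem 4.1 satisfies $\int_0^1\|\dot\gamma\|^2dt\ge\|x-y\|^2$. Integrating the assumed inequality along it gives, respectively,

$$\mu\|x-y\|^2\le\sum_iQ_i+2n\delta,\qquad\eta\|x-y\|^2\le\max_i(Q_i)_++\delta,$$

$$\|Q_-\|_1-n\delta\le(1+4\kappa)(\|Q_+\|_1+n\delta).$$

Let $\delta\to0$. In case (b) with $x\ne y$, the maximum of the $(Q_i)_+$ is positive, so it equals $\max_iQ_i$. □

**Remark 4.1** For $n\ge3$, uniformity cannot be omitted from (b). With $h$ and $\varphi$ from Sect. 3.3, let $g(x)=x$ and

$$f(t,y)=\big(\varphi(y-2e)-\exp(-t),\ h(y-2e)+2e\big).$$

At a strictly feasible point we have $y-2e\in W$. There $f'$ is block triangular with positive definite diagonal blocks, so it is a $P$-matrix. The arc $\{1\}\times(\Lambda+2e)$ lies in $\mathcal F$. Its end points differ only in the third coordinate, and $Q_3=-\sqrt2$. So $f$ is not even a $P_0$-function on that component.

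## 5 A descent direction algorithm

Theorem 3.1 supplies the boundedness that Tawhid et al. (2018) assume, provided the iterates stay in $\mathcal F$. We keep the form of their direction and line search, which go back to Geiger and Kanzow (1996) and Chen and Pan (2008), and apply them to a barrier form of the merit function.

Fix $p>1$ and $\alpha>0$. For $a,b>0$, the penalized generalized Fischer–Burmeister function is

$$\phi(a,b):=a+b-\|(a,b)\|_p+\alpha ab.$$

Its partial derivatives are positive, and

$$\alpha ab\le\phi(a,b)\le\min(a,b)+\alpha ab. \tag{5.1}$$

Let $\chi(t):=t-1-\log t$ and $\psi_\tau:=\chi(\phi/\tau)$ for $\tau>0$. Put $\Psi_\tau(x):=\sum_i\psi_\tau(f_i(x),g_i(x))$ on $\mathcal F$, and $\Psi_\tau:=+\infty$ elsewhere. Let $\nabla_a\psi_\tau(x)$ and $\nabla_b\psi_\tau(x)$ be the vectors of first and second partial derivatives, that is, of $\partial\psi_\tau/\partial a$ and $\partial\psi_\tau/\partial b$, at the points $(f_i(x),g_i(x))$.

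**Algorithm 5.1**

*Step 0.* Pick $x^0\in\mathcal F$, $\tau_0>0$ and $\sigma,\beta\in(0,1)$. Put $k=0$.

*Step 1.* If $\Psi_{\tau_k}(x^k)\le1$, put $x^{k+1}=x^k$ and $\tau_{k+1}=\tau_k/2$, and go to Step 4.

*Step 2.* Put $d^k=-g'(x^k)^{-1}\nabla_a\psi_{\tau_k}(x^k)$.

*Step 3.* Find the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\Psi_{\tau_k}(x^k+td^k)\le(1-\sigma t^2)\Psi_{\tau_k}(x^k)$. Put $x^{k+1}=x^k+td^k$ and $\tau_{k+1}=\tau_k$.

*Step 4.* Increase $k$ by one and return to Step 1.

**Proposition 5.1** *Let $f,g$ be $C^1$. Suppose that $\mathcal F$ is nonempty and has finitely many components, each satisfying* (A1)*. Suppose that $g'$ is nonsingular and* (1.3) *holds on $\mathcal F$. Then Algorithm 5.1 is well defined, $\{x^k\}$ is bounded, and every accumulation point solves* GCP$(f,g)$*.*

*Proof* Fix a point $\bar x$ in each component. By Lemma 2.2 and Theorem 3.1, every $x$ in the same component satisfies

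$$\langle f(x),g(\bar x)\rangle+\langle f(\bar x),g(x)\rangle\le\langle f(x),g(x)\rangle+\langle f(\bar x),g(\bar x)\rangle .$$

By (A1), each set $\{x\in\mathcal F:\langle f(x),g(x)\rangle\le c\}$ is therefore bounded. Together with (5.1), this shows that the level sets of $\Psi_\tau$ are compact subsets of $\mathcal F$.

Fix $\tau$, and write $z=\nabla_a\psi_\tau(x)$, $w=\nabla_b\psi_\tau(x)$ and $d=-g'(x)^{-1}z$. We have $z_iw_i\ge0$, with equality only when $\phi(f_i(x),g_i(x))=\tau$. Hence

$$\langle\nabla\Psi_\tau(x),d\rangle=-\langle z,f'(x)g'(x)^{-1}z\rangle-\langle w,z\rangle<0\quad\text{whenever }\Psi_\tau(x)>0 .$$

On each compact set $\{1\le\Psi_\tau\le c\}$, there are thus $t_0,\delta>0$ with $\Psi_\tau(x+td)\le\Psi_\tau(x)-\delta t$ for $0\le t\le t_0$. The test in Step 3 holds for every $t\le\min\{t_0,\delta/(\sigma c)\}$. So, while $\tau_k$ is fixed, the steps are bounded away from zero and the merit value decreases geometrically. It follows that $\tau_k$ is halved infinitely often.

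Now $\chi(t)\le1$ implies $t<4$, and $\chi(2t)\le\chi(t)+t$. So $\Psi_{\tau_k}(x^k)\le1+4n$ at all iterations after the first halving. By (5.1), $\langle f(x^k),g(x^k)\rangle=O(\tau_k)\to0$. The sequence is therefore bounded, and its accumulation points satisfy (1.1). □

## Final remarks

For norm-coercive, locally one-to-one pairs, Theorem 1.1 determines all open convex restrictions on the values of $f$ and $g$ under which local relative monotonicity is global on components. From dimension three on, the criterion is the same cone duality that defines a complementarity problem. The Jacobian hypothesis of Tawhid et al. (2018) thus has global consequences even when it is known only at strictly feasible points.

Section 4 is limited to the orthant, and we do not know whether a counterexample like that of Remark 4.1 exists for $n=2$. Algorithm 5.1 needs a strictly feasible starting point, and we have not tested it numerically.
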